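# Robustly Learning Products of Convex Experts: Near-Optimal Error in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time robust learner for densities on $\mathbb R^n$ proportional to $\exp(-\sum_j\varphi_j(\langle a_j,x\rangle))$, where each $\varphi_j$ is a convex polynomial of constant degree $k$. The number of terms, the directions and the coefficients are unknown and unrestricted. When an $\epsilon$-fraction of the samples is adversarially corrupted, we learn the density to total variation error $O_k(\epsilon\log^k(1/\epsilon))$. The case $k=2$ is the robust learning of an arbitrary Gaussian. To our knowledge, no dimension-free guarantee was known for higher degrees. The obstacle, identified by Diakonikolas, Kane, Stewart and Sun [COLT'21], is that the scale of the sufficient statistics depends on the unknown parameters.

Our main tool is a dimension-free Brascamp–Lieb inequality for these densities in which the Hessian is replaced by its expectation. We combine it with a reverse Poincaré inequality for polynomials to recover the unknown scale from corrupted data. The method also gives a robust score matching estimator for a class of non-convex polynomial energies.

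## 1 Introduction

Robust statistics asks for estimators that tolerate a constant fraction of arbitrary outliers [Hub64]. A basic algorithmic result of the area is that every Gaussian can be learned in polynomial time, to a total variation error that depends only on the fraction of outliers [DKK+16]; see also [LRV16]. No bound on the mean or the covariance is needed.

Gaussians are the densities $e^{-p}$ with a quadratic energy $p$. Energies of higher degree form exponential families that appear as maximum-entropy models, as lattice field models, and in the theory of score matching [Hyv05, PRS+23]. Much less is known about learning them robustly.

Diakonikolas, Kane, Stewart and Sun [DKSS21] gave a robust learner for exponential families. They assume that the sufficient statistics are sub-exponential and have covariance within constant factors of the identity throughout the parameter set. They leave open how to proceed when the relevant scale depends on the unknown parameters [DKSS21, Section 1.3]. For Gaussians this difficulty can be removed, since a closed formula expresses fourth moments through second moments. No such formula is available in higher degree. We study the following question:

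> *Can polynomial energies of degree greater than two be learned efficiently from a constant fraction of outliers, with dimension-free error and no prior knowledge of their scale?*

We answer it affirmatively for every sum of convex polynomials of linear forms, with an error that is optimal up to logarithmic factors.

### 1.1 Our Results

**Model 1.1 (Strong contamination).** Points $x_1^*,\dots,x_N^*$ are drawn i.i.d. from $P$. An adversary inspects them and replaces at most $\epsilon N$ of them. The learner receives the resulting points $x_1,\dots,x_N$ and the value $\epsilon$.

**Definition 1.2 (Product of convex experts).** Let $k\ge2$ be even. A probability distribution $P\propto e^{-p}$ on $\mathbb R^n$ is a *product of convex experts of degree $k$* if
$$p(x)=\sum_{j=1}^m\varphi_j(\langle a_j,x\rangle)$$
for some $m$, some vectors $a_j$, and some convex univariate polynomials $\varphi_j$ of degree at most $k$.

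**Remark 1.3.** These are the log-concave polynomial instances of products of experts [Hin02] and of energy-based overcomplete independent component models [TWOH03]. The class is closed under invertible affine maps. It contains all Gaussians, the densities proportional to $\exp(-\|Ax+b\|_k^k)$, and pinned gradient models with convex polynomial interactions on any graph. Its energies span all polynomials of degree at most $k$, so it has $\Theta_k(n^k)$ free parameters.

**Theorem 1.4 (Robust density estimation, from Corollary 4.2 and Theorem 6.1).** *For every $k$ there is an $\epsilon_k>0$ with the following property. Let $P$ be any product of convex experts of degree $k$, and let $\epsilon\le\epsilon_k$. Given $N=O_k(n^{O(k)}/\epsilon^2)$ samples from Model 1.1, a $\mathrm{poly}(N)$-time algorithm outputs a convex polynomial $q$ of degree at most $k$. With probability at least $9/10$, the distribution $Q\propto e^{-q}$ satisfies*
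$$d_{\rm TV}(P,Q)\le O_k\big(\epsilon\log^k(1/\epsilon)\big).$$

Error $\Omega(\epsilon)$ is unavoidable, already for Gaussians on the line. The theorem rests on the following inequality.

**Theorem 1.5 (Averaged Brascamp–Lieb inequality, Theorem 4.1 informal).** *Let $P\propto e^{-p}$ be a product of convex experts of degree $k$, and let $J=\mathbb E\,\nabla^2p$. Then, for every $f$,*
$$\operatorname{Var}f\le O_k(1)\cdot\mathbb E\langle\nabla f,J^{-1}\nabla f\rangle .$$

**Remark 1.6.** The classical inequality [BL76] has $(\nabla^2p)^{-1}$ in place of $J^{-1}$. Its right side is infinite already for $p(x)=x^4$ and $f(x)=x$. The Cramér–Rao bound gives $J^{-1}\preceq\operatorname{Cov}(P)$, so Theorem 1.5 implies the Kannan–Lovász–Simonovits (KLS) inequality [KLS95] for this class. The constant must depend on $k$, as $p(x)=x^k$ shows.

The first stage of our algorithm does not need convexity. It works under the following condition.

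**Definition 1.7 (Regularity).** Let $\kappa\ge1$. A distribution $P\propto e^{-p}$ is *$(\kappa,\ell)$-regular* if, after some invertible affine change of variables,

* **(R1)** $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ for every polynomial $f$;
* **(R2)** $\mathbb E\langle u,\nabla^2p\;u\rangle\le\kappa\sum_{j\ge0}\mathbb E|\nabla^ju|^2$ for every polynomial vector field $u$ of degree less than $\ell$.

The learner knows $\kappa$ but not the change of variables. Condition (R2) limits the correlation between the Hessian and low-degree vector fields. It allows the Hessian to be unbounded.

**Theorem 1.8 (Robust score matching, Theorem 5.2 informal).** *Let $p$ be a polynomial of degree $k$ and let $t\ge2$ be a power of two. Suppose that $P\propto e^{-p}$ is $(\kappa,2tk)$-regular with covariance $\Sigma$, and that $\epsilon\le1/\mathrm{poly}(\kappa)$. Then in time $\mathrm{poly}(n^{tk},\kappa,1/\epsilon)$ one can compute $\hat p$ with*
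$$\mathbb E\,\big|\Sigma^{1/2}(\nabla\hat p-\nabla p)\big|^2\le\mathrm{poly}(\kappa)\cdot\epsilon^{2-2/t}.$$
*The polynomials in $\kappa$ depend only on $k$ and $t$.*

| Work | Family | Scale | Error |
|---|---|---|---|
| [DKK+16] | Gaussians ($k=2$) | arbitrary | $\tilde O(\epsilon)$ |
| [JKV23] | affine images of the cube | arbitrary | $O(\epsilon)$ |
| [DKSS21] | samplable exponential families with sub-exponential statistics | known up to constants | $O(\epsilon\log(1/\epsilon))$ |
| **Theorem 1.4** | products of convex experts of any fixed degree | arbitrary | $\tilde O(\epsilon)$ |

*Table 1: Polynomial-time robust learners with dimension-free total variation error.*

**Applications to Non-Convex Energies.** Suppose that $P$ has Poincaré constant $\rho$. If $\mathbb E\|\nabla^2p\|_{\rm op}^2\le L^2$, then $P$ is regular with $\kappa=O_\ell(1+\rho L)$. For the double-well energy $\frac12\langle x,Ax\rangle+\beta\sum_ix_i^4$, with $A$ symmetric and $\beta>0$, it is regular with $\kappa=O_\ell(1+\rho\|A\|_{\rm op}+\beta\rho^2)$. Both claims are proved in Appendix A.

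**Scope.** We do not treat arbitrary exponential families, and we do not know whether every convex polynomial energy is regular with a dimension-free $\kappa$. The output of Theorem 1.4 is convex but need not be a sum of experts. We have not optimized the power of the logarithm or the sample size.

### 1.2 Related Work

**Robust Statistics.** Filtering outliers by a variance test goes back to [DKK+16]; see the survey [DK19]. Kothari, Steinhardt and Steurer [KSS18] robustly estimate the moments of Poincaré distributions by a recursion on derivatives, which we also use. Their errors are measured against the covariance of $x$. Density estimation needs errors measured against the variance of each polynomial, and hence lower bounds on these variances. Our last stage follows [DKSS21], who use samples from the current model to sharpen a robust mean estimate.

**Score Matching.** Score matching is due to Hyvärinen [Hyv05]. Its efficiency on clean data is related to isoperimetry in [KHR23] and studied for polynomial energies in [PRS+23]. A median-of-means version appears in [SMD25]. The robust method of moments of [RS22] applies under conditioning assumptions in the given parametrization.

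Our proof of Theorem 5.2 uses an argument of Bakshi and Prasad [BP21] for least squares: pair the first-order optimality condition with the error, and apply Hölder's inequality on the corrupted mass. Condition (R2) has the role that negatively correlated moments have in their proof.

**Poincaré Inequalities.** We use the $L^2$ method [CFM04], together with a decomposition of the identity as in [BC13]. Applying the spectral gap to the gradient term in Bochner's formula is the idea behind Veysseire's harmonic-mean bound [Vey10] and Klartag's improved Lichnerowicz inequality [Kla23]. Harmonic-mean bounds give nothing when the curvature has a double zero. Lemma 4.3 handles this case, and uses no bound on the KLS constant. Glazer and Mikulincer [GM22] prove variance lower bounds for polynomials under product measures and on $\ell_p$ balls.

## 2 Technical Overview

The natural norm on a perturbation $f$ of the energy is $\sqrt{\operatorname{Var}_Pf}$. The main task is to approximate this norm on low-degree polynomials, up to constant factors, from corrupted data.

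### 2.1 Recovering the Scale

**One-Sided Information.** Polynomials are hypercontractive under $P$, so outliers cannot shrink their second moments by much. They can, however, inflate them arbitrarily. To detect inflation we need an upper bound on the true variance that can be computed from corrupted data.

**A Poincaré Test.** The Poincaré inequality bounds the variance of $f$ by second moments of polynomials of lower degree. Inflating those moments only makes the inequality easier to satisfy. A substantial violation on the data therefore exposes outliers, and we remove them.

**The Reverse Inequality.** When no violation remains, the empirical variance of $f$ is bounded in terms of its derivatives. Integration by parts and (R2) bound these derivatives by the true variance of $f$. The two bounds together recover the norm.

### 2.2 The Averaged Brascamp–Lieb Inequality

Normalize $J=I$ and let $\lambda$ be the spectral gap. Bochner's formula splits into one term per expert. Some term yields a slowly varying function $g$ that lives where the curvature of that expert is small.

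We move a level set of $g$ toward $P$ by optimal transport. Log-concavity keeps the density bounded along the way, so $g$ changes little at first. The curvature is a polynomial along each transport segment, so it cannot stay small for long. If the level set has mass about $2^{-L}$, the argument loses a polynomial in $L$ and gains a factor $2^L$. The resulting bound on $\lambda$ holds for every $L$ and does not involve $n$.

### 2.3 From Score Matching to Total Variation

Score matching on the filtered data finds the energy to accuracy $O(\sqrt\epsilon)$. We project onto a tractable cone of convex polynomials and sample from the resulting model. At accuracy $\delta$, the model gives the covariance of the sufficient statistics to relative error $O(\delta)$. One robust Newton step then improves the accuracy to $O(\delta^2+\sqrt{\epsilon\delta})+\tilde O(\epsilon)$, and we iterate.

## 3 Preliminaries

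Let $\mathcal V_d$ be the space of polynomials of degree at most $d$ on $\mathbb R^n$. For a tensor $F$, let $|F|$ be the Euclidean norm of its entries. Unmarked expectations are under $P$. We write $\|F\|_r=(\mathbb E|F|^r)^{1/r}$ and $\operatorname{sd}f=\sqrt{\operatorname{Var}f}$.

All distributions $P\propto e^{-p}$ below have finite moments, and $p$ is smooth with first and second derivatives of polynomial growth. Let $\mathcal H$ be the Sobolev space of functions $f$ with $f,\nabla f\in L^2(P)$. The *spectral gap* is the largest $\lambda$ such that $\lambda\operatorname{Var}f\le\mathbb E|\nabla f|^2$ on $\mathcal H$.

Positive constants $C,c$ depend only on the degree parameters $k,\ell,d,t$. The letter $K$ denotes a quantity of the form $(2\kappa)^C$. All three may change between lines. Running times count arithmetic operations, and we treat eigenvector computations and semidefinite programs as solved exactly.

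**Fact 3.1 ([CW01, Theorems 7 and 8]).** *If $P$ is log-concave and $0\ne f\in\mathcal V_d$, then for all $r\ge1$ and $\eta>0$,*
$$\|f\|_r\le(Cr)^d\|f\|_1,\qquad P\big(|f|\le\eta\|f\|_1\big)\le C\eta^{1/d}.$$

**Fact 3.2 (Remez inequality).** *Let $f$ be a nonzero univariate polynomial of degree at most $k$. The set of $s\in[0,1]$ with $|f(s)|\le\eta\max_{[0,1]}|f|$ has length at most $4\eta^{1/k}$.*

For a vector field $u$, define the Stein operator $\mathsf Su=\langle\nabla p,u\rangle-\operatorname{div}u$.

**Lemma 3.3 (Stein identities).** *Let $u$ be a polynomial vector field, or a smooth one with compact support. Let $f$ be smooth, with $f$ and $\nabla f$ of polynomial growth. Then*
$$\mathbb E[f\,\mathsf Su]=\mathbb E\langle\nabla f,u\rangle,\qquad \mathbb E(\mathsf Su)^2=\mathbb E\operatorname{tr}\big((\nabla u)^2\big)+\mathbb E\langle u,\nabla^2p\;u\rangle .$$

*Proof.* The first identity is integration by parts. For the second, take $f=\mathsf Su$ and use $\partial_i\mathsf Su=(\nabla^2p\;u)_i+\mathsf S(\partial_iu)$. The first identity then gives $\sum_i\mathbb E[u_i\,\mathsf S(\partial_iu)]=\sum_{i,j}\mathbb E[\partial_ju_i\,\partial_iu_j]$. ∎

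**Lemma 3.4 (Empirical second moments).** *Suppose that $\|f\|_4\le h\|f\|_2$ on a $D$-dimensional space of functions $\mathcal V$ that contains the constants. Let $\mathbb E_*$ be the average over $N$ i.i.d. samples. With probability at least $1-h^4D^2/(\epsilon^2N)$, every $f\in\mathcal V$ satisfies*
$$|\mathbb E_*f^2-\mathbb Ef^2|\le\epsilon\,\mathbb Ef^2,\qquad|\mathbb E_*f-\mathbb Ef|\le\epsilon\|f\|_2.\tag{1}$$

*Proof.* Let $G$ be the empirical Gram matrix of an orthonormal basis. Each entry has variance at most $h^4/N$, so $\mathbb E|G-I|^2\le h^4D^2/N$. By Markov's inequality, $\|G-I\|_{\rm op}\le\epsilon$ with the stated probability. This implies both bounds. ∎

**Fact 3.5 (Robust mean estimation [DK19], [DKP20, Theorem 1.3]).** *There is an absolute constant $C_0$ such that the following holds for small $\epsilon$ and $\xi\ge C_0\epsilon$. Suppose that on every subset of at least $(1-C_0\epsilon)N$ of the points $z_1,\dots,z_N$,*

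* *the average of $z_i-\mu$ has norm at most $\xi$, and*
* *the average of $(z_i-\mu)(z_i-\mu)^\top$ is within $\xi^2/(C_0\epsilon)$ of $I$ in operator norm.*

*Then, given any $\epsilon$-corruption of the points, a polynomial-time algorithm finds $\hat\mu$ with $|\hat\mu-\mu|=O(\xi)$.*

**Fact 3.6 (Log-concave sampling [LV07]).** *Let $q$ be a convex function given by an evaluation oracle. Suppose that $Q\propto e^{-q}$ has mean of norm at most $R$ and covariance between $I/R$ and $RI$. Then $Q$ can be sampled to total variation error $\zeta$ in time $\mathrm{poly}(n,R,1/\zeta)$.*

### 3.1 Transport Background

In this subsection $p$ is strongly convex, and $\lambda>0$ is the spectral gap. Densities are taken with respect to $P$. Such a measure satisfies a log-Sobolev inequality [BGL14], so bounded subsets of $\mathcal H$ have uniformly integrable squares. Together with Rellich's theorem on balls, this shows that $\mathcal H$ embeds compactly in $L^2(P)$.

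**Fact 3.7 ([CFM04]).** *The functions $\mathsf S\nabla\phi$ with $\phi\in C_c^\infty$ are dense among the mean-zero functions in $L^2(P)$.*

**Fact 3.8 ([Vil09, Chapter 19]).** *Let $(X_0,X_1)$ be a $W_2$-optimal coupling of two distributions with densities at most $D$. Then $X_s=(1-s)X_0+sX_1$ has density at most $D$ for every $s\in[0,1]$.*

**Fact 3.9 ([OV00, BGL14]).** *Let $\rho_s$ be the evolution of a bounded density $\rho_0$ under the Langevin semigroup of $P$, and let $I_s=\mathbb E[|\nabla\rho_s|^2/\rho_s]$. Then*
$$W_2(\rho_0P,P)\le\int_0^\infty\!\sqrt{I_s}\,ds,\qquad\int_s^\infty\! I_r\,dr=\mathbb E\rho_s\log\rho_s,\qquad\operatorname{Var}\rho_s\le e^{-2\lambda s}\operatorname{Var}\rho_0 .$$

**Lemma 3.10.** *If $\rho_0\le D$, then $W_2(\rho_0P,P)\le C(1+\log D)^{3/2}/\sqrt\lambda$.*

*Proof.* We have $\mathbb E\rho_s\log\rho_s\le\min(\log D,\operatorname{Var}\rho_s)$ and $\operatorname{Var}\rho_0\le D$. By Cauchy–Schwarz, the integral of $\sqrt{I_s}$ over $[j/\lambda,(j+1)/\lambda]$ is at most $\lambda^{-1/2}\min(\sqrt{\log D},\sqrt D\,e^{-j})$. Sum over $j\ge0$. ∎

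## 4 Regularity of Products of Convex Experts

In this section we show that every product of convex experts is regular, with a constant that depends only on the degrees.

**Theorem 4.1 (Theorem 1.5 restated).** *Let $P\propto e^{-p}$ be a product of convex experts of degree $k$. Then $J=\mathbb E\nabla^2p$ is invertible, and $\operatorname{Var}f\le C\,\mathbb E\langle\nabla f,J^{-1}\nabla f\rangle$ for all $f\in\mathcal H$.*

**Corollary 4.2.** *For every $\ell$, such a $P$ is $(\kappa,\ell)$-regular with $\kappa$ depending only on $k$ and $\ell$.*

The key lemma says that if the spectral gap is small, then a polynomial potential of mean one lifts the bottom of the spectrum above the gap.

**Lemma 4.3.** *Let $P\propto e^{-p}$, with $p$ strongly convex, have spectral gap $\lambda$. Let $b\in\mathcal V_k$ be nonnegative with $\mathbb Eb=1$, and set*
$$\mu(b)=\inf\big\{\mathbb E|\nabla g|^2+\mathbb E\,bg^2:\ g\in\mathcal H,\ \mathbb Eg^2=1\big\}.$$
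*If $\mu(b)\le\lambda$, then $\lambda\ge c$, where $c>0$ depends only on $k$.*

*Proof.* By the compact embedding and lower semicontinuity, the infimum is attained at some $g$. Replace $g$ by $|g|$ and rescale it so that $\mathbb Eg=1$. The definition of $\lambda$ gives
$$\mathbb E\,bg^2=\mu(b)\,\mathbb Eg^2-\mathbb E|\nabla g|^2\le\lambda\,\mathbb Eg^2-\lambda\operatorname{Var}g=\lambda.\tag{2}$$
For $M>0$, test the Euler–Lagrange equation of $g$ against $g_M=\min(g,M)$. Since $\langle\nabla g,\nabla g_M\rangle=|\nabla g_M|^2$,
$$\mathbb E|\nabla g_M|^2=\mu(b)\,\mathbb E\,gg_M-\mathbb E\,bgg_M\le\lambda M.\tag{3}$$

*Choosing a level.* We have
$$1=\mathbb Eg\le\tfrac12+\sum_{L\ge1}2^{L-1}P(g>2^{L-2}).$$
Since $\sum_{L\ge1}1/(4L^2)<1/2$, the $L$-th term is at least $1/(4L^2)$ for some $L\ge1$. Fix this $L$ and put
$$M=2^{L-2},\qquad A=\{g>M\},\qquad D=8ML^2,\qquad h=g_M/M.$$
Then $P(A)\ge1/D$, $0\le h\le1$, and $h=1$ on $A$. By (2) and (3),
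$$\mathbb E\,bh^2\le\lambda/M^2,\qquad\mathbb E|\nabla h|^2\le\lambda/M.\tag{4}$$

*The function $h$ stays large.* Let $(X_0,X_1)$ be an optimal coupling of $P(\cdot\mid A)$ and $P$. By Fact 3.8, every $X_s$ has density at most $D$. Since $\log D\le CL$, Lemma 3.10 gives $(\mathbb E|X_1-X_0|^2)^{1/2}\le CL^2/\sqrt\lambda$. Integrating along segments and applying Cauchy–Schwarz,
$$\mathbb E|h(X_s)-h(X_0)|\le s\,\big(D\,\mathbb E|\nabla h|^2\big)^{1/2}\big(\mathbb E|X_1-X_0|^2\big)^{1/2}\le CsL^3 .$$
The first inequality is immediate for smooth functions. It extends to $\mathcal H$ by approximation, because all the densities are bounded. As $h(X_0)=1$, there is an $s_0=c/L^3\le1$ such that
$$\mathbb Eh(X_s)\ge3/4\qquad\text{for all }s\le s_0.\tag{5}$$

*The polynomial $b$ does not stay small.* Let $U$ be uniform on $[0,s_0]$ and independent of the coupling, and let $\tau\in(0,1)$. By Fact 3.1, $b(X_1)\le\sqrt\tau$ with probability at most $C\tau^{1/(2k)}$. Outside this event, $s\mapsto b(X_s)$ is a polynomial whose maximum on $[0,1]$ exceeds $\sqrt\tau$. Fact 3.2 therefore gives
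$$\Pr[b(X_U)\le\tau]\le(C+4/s_0)\,\tau^{1/(2k)}.$$
Choose $\tau=(c'/L^3)^{2k}$, with $c'$ depending only on $k$, so that this probability is at most $1/4$.

*Conclusion.* By (5), Cauchy–Schwarz and (4),
$$\frac34\le\mathbb Eh(X_U)\le\frac14+\Big(\frac{\mathbb E\,(bh^2)(X_U)}{\tau}\Big)^{1/2}\le\frac14+\Big(\frac{D\lambda}{M^2\tau}\Big)^{1/2}.$$
Hence
$$\lambda\ge\frac{M\tau}{32L^2}\ge c\,\frac{2^L}{L^{6k+2}}.$$
The infimum of the right side over $L\ge1$ is positive and depends only on $k$. ∎

*Proof of Theorem 4.1.* If $\langle v,Jv\rangle=0$ for some $v\ne0$, then $p$ is affine on every line parallel to $v$. This contradicts the integrability of $e^{-p}$, so $J$ is invertible.

We may assume that $p$ is strongly convex. Indeed, $p+\eta|x|^2$ is again a sum of convex experts, and the inequality passes to the limit $\eta\downarrow0$ by dominated convergence. After a linear change of variables we may also assume that $J=I$.

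Let $\sigma_j=\mathbb E\varphi_j''(\langle a_j,x\rangle)$. Indices with $\sigma_j=0$ contribute nothing to the Hessian, and we omit them. Put $b_j=\varphi_j''(\langle a_j,x\rangle)/\sigma_j$, so that
$$\nabla^2p=\sum_j\sigma_jb_j\,a_ja_j^\top,\qquad\sum_j\sigma_j\,a_ja_j^\top=I.\tag{6}$$
For $\phi\in C_c^\infty$, let $g_j=\langle a_j,\nabla\phi\rangle$. By (6),
$$\sum_j\sigma_jg_j^2=|\nabla\phi|^2,\qquad\sum_j\sigma_j|\nabla g_j|^2=|\nabla^2\phi|^2.$$
With $\mu=\min_j\mu(b_j)$, Lemma 3.3 gives
$$\mathbb E(\mathsf S\nabla\phi)^2=\sum_j\sigma_j\big(\mathbb E|\nabla g_j|^2+\mathbb E\,b_jg_j^2\big)\ge\mu\,\mathbb E|\nabla\phi|^2 .$$
Thus, for $f\in\mathcal H$,
$$\sqrt\mu\;\mathbb E[f\,\mathsf S\nabla\phi]=\sqrt\mu\;\mathbb E\langle\nabla f,\nabla\phi\rangle\le\|\nabla f\|_2\,\|\mathsf S\nabla\phi\|_2 .$$
By Fact 3.7, $\mu\operatorname{Var}f\le\mathbb E|\nabla f|^2$. Hence $\mu(b_j)\le\lambda$ for some $j$, and Lemma 4.3 gives $\lambda\ge c$. ∎

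*Proof of Corollary 4.2.* Normalize $J=I$, so that (6) holds. Let $u$ be a polynomial vector field of degree less than $\ell$. Cauchy–Schwarz and Fact 3.1 give
$$\mathbb E\,b_j\langle a_j,u\rangle^2\le\|b_j\|_2\,\|\langle a_j,u\rangle\|_4^2\le C\,\mathbb E\langle a_j,u\rangle^2.$$
Summing with weights $\sigma_j$ yields $\mathbb E\langle u,\nabla^2p\;u\rangle\le C\,\mathbb E|u|^2$. By Theorem 4.1, rescaling $x$ by a constant gives (R1). This multiplies the Hessian by a constant, so (R2) holds too. ∎

## 5 Robust Score Matching in Polynomial Time

For weights $w\in[0,1]^N$, let $P_w$ be the distribution that gives $x_i$ probability proportional to $w_i$. Write $\mathbb E_w$, $\operatorname{Var}_w$ and $\Sigma_w$ for its expectation, variance and covariance matrix. The first theorem recovers the scale. It does not require the energy to be a polynomial.

**Theorem 5.1 (Multiplicative moment estimation).** *Let $d\ge2$ and let $P$ be $(\kappa,2d)$-regular. Suppose that $\epsilon\le1/K$ and $N\ge Kn^{4d}/\epsilon^2$. With probability at least $0.99$, Steps 1 and 2 of Algorithm 1 run in $\mathrm{poly}(N)$ time and return weights with*
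$$\tfrac12\,\mathbb Ef^2\le\mathbb E_wf^2\le K\,\mathbb Ef^2\qquad\text{for all }f\in\mathcal V_d .$$

**Theorem 5.2 (Theorem 1.8 restated).** *Suppose in addition that $p\in\mathcal V_k$ and $d=t(k-1)$, where $t\ge2$ is a power of two. On the same event, the output of Algorithm 1 satisfies*
$$\operatorname{Var}(\hat p-p)+\mathbb E\big|\Sigma^{1/2}\nabla(\hat p-p)\big|^2\le K\epsilon^{2-2/t},\qquad\text{where }\Sigma=\operatorname{Cov}(P).$$

> **Algorithm 1 (Poincaré filter and score matching).**
>
> **Input:** corrupted samples $x_1,\dots,x_N$. Set $\Lambda=64K_0$, where $K_0$ is the constant of Lemma 5.3 for $\ell=2d$.
>
> **Operation:**
>
> 1. Set $w_i=1$ for all $i$.
> 2. While some $f\in\mathcal V_d$ has $\operatorname{Var}_wf>\Lambda\,\mathbb E_w\langle\nabla f,\Sigma_w\nabla f\rangle$, put $\tau_i=(f(x_i)-\mathbb E_wf)^2$ and update $w_i\leftarrow w_i\,(1-\tau_i/\max_{j:w_j>0}\tau_j)$.
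> 3. Let $\hat p$ minimize $\mathbb E_w\big[\tfrac12\langle\nabla q,\Sigma_w\nabla q\rangle-\operatorname{tr}(\Sigma_w\nabla^2q)\big]$ over $q\in\mathcal V_k$.
>
> **Output:** $w$ and $\hat p$.

The test in Step 2 compares two quadratic forms, so it is an eigenvector computation. Step 3 is a linear system.

### 5.1 Analysis

The algorithm and both guarantees are invariant under affine changes of variables. We therefore work in coordinates where (R1) and (R2) hold. By Lemma 3.3 and (R2), every polynomial vector field of degree less than $\ell$ satisfies
$$\mathbb E(\mathsf Su)^2\le2\kappa\sum_{j\ge0}\mathbb E|\nabla^ju|^2.\tag{7}$$

**Lemma 5.3 (Reverse Poincaré inequality and hypercontractivity).** *If $P$ is $(\kappa,\ell)$-regular, then there is a $K_0=(2\kappa)^C$ such that every $f\in\mathcal V_\ell$ satisfies*
$$\sum_{j\ge1}\mathbb E|\nabla^jf|^2\le K_0\operatorname{Var}f,\qquad\|f\|_4\le K_0\|f\|_2 .$$
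*In particular, $I/K_0\preceq\Sigma\preceq I$.*

*Proof.* For the first bound, assume that $\mathbb Ef=0$. Let $\alpha_j=\|\nabla^jf\|_2$ and $s_j^2=\sum_{i\ge j}\alpha_i^2$. For $g\in\mathcal V_\ell$, Lemma 3.3 and (7) give
$$\mathbb E|\nabla g|^2=\mathbb E[g\,\mathsf S\nabla g]\le\|g\|_2\Big(2\kappa\sum_{i\ge1}\mathbb E|\nabla^ig|^2\Big)^{1/2}.$$
Apply this to each entry of $\nabla^{j-1}f$, sum, and use Cauchy–Schwarz. We obtain
$$\alpha_j^2\le\sqrt{2\kappa}\,\alpha_{j-1}s_j\qquad(j\ge1).$$
We show by downward induction that $s_j\le B_j\alpha_{j-1}$, starting from $B_{\ell+1}=0$. If $s_{j+1}\le B_{j+1}\alpha_j$, then
$$s_j^2\le(1+B_{j+1}^2)\,\alpha_j^2\le\sqrt{2\kappa}\,(1+B_{j+1}^2)\,\alpha_{j-1}s_j.$$
So we may take $B_j=\sqrt{2\kappa}\,(1+B_{j+1}^2)$. The case $j=1$ is the first bound.

Next let $F$ be any tensor-valued polynomial. Applying (R1) to $|F|^2$ gives $\|F\|_4^4\le\|F\|_2^4+4\|F\|_4^2\|\nabla F\|_4^2$. Hence $\|F\|_4^2\le\|F\|_2^2+4\|\nabla F\|_4^2$. Iterating,
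$$\|F\|_4^2\le\sum_{j\ge0}4^j\,\mathbb E|\nabla^jF|^2.\tag{8}$$
Together with the first bound, this proves the second. The bounds on $\Sigma$ follow from the first bound and (R1), applied to linear functions. ∎

By Lemmas 3.4 and 5.3, the uncorrupted sample satisfies (1) on $\mathcal V_{2d}$ with probability at least $0.99$. We condition on this event. All bounds below hold simultaneously for all polynomials, so they apply to polynomials that depend on the data.

Let $P_*$ be the uniform distribution on the uncorrupted sample, and let $G$ be the set of untouched indices. Call $w$ *admissible* if
$$\sum_{i\in G}(1-w_i)\le\sum_{i\notin G}(1-w_i).$$
Put $\gamma=2\epsilon$. Admissible weights satisfy $\sum_{i\in G}w_i\ge(1-\gamma)N$.

**Lemma 5.4 (Admissible weights).** *Let $w$ be admissible. For all $f\in\mathcal V_d$ and $r\ge1$:*

1. $|\mathbb E_wf-\mathbb E_*f|\le\gamma^{1-1/r}\big((\mathbb E_w|f|^r)^{1/r}+(\mathbb E_*|f|^r)^{1/r}\big)$;
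2. $\mathbb E_wf^2\ge\frac12\mathbb Ef^2$, *and* $2\operatorname{Var}_wf\ge\operatorname{Var}f+(\mathbb Ef-\mathbb E_wf)^2$;
3. $\mathbb E_*(f-\mathbb E_wf)^2\le2\operatorname{Var}f+4\gamma\operatorname{Var}_wf$.

*Proof.* Both $P_w$ and $P_*$ dominate the measure $\frac1N\sum_{i\in G}w_i\delta_{x_i}$, whose mass is at least $1-\gamma$. So there are distributions $P_0,P_1,P_2$ with
$$P_w=(1-\gamma)P_0+\gamma P_1,\qquad P_*=(1-\gamma)P_0+\gamma P_2.\tag{9}$$
Item 1 follows from Hölder's inequality under $P_1$ and $P_2$.

For item 2, (9) and Cauchy–Schwarz give $\mathbb E_wf^2\ge\mathbb E_*f^2-(\gamma\,\mathbb E_*f^4)^{1/2}$. By (1) and Lemma 5.3, this is at least $(1-\epsilon-\sqrt{2\gamma}K_0^2)\,\mathbb Ef^2\ge\frac12\mathbb Ef^2$. Applying this bound to $f-\mathbb E_wf$ gives the second statement.

For item 3, (9) gives $(\mathbb E_wf-\mathbb E_{P_0}f)^2\le\frac\gamma{1-\gamma}\operatorname{Var}_wf$, and the same holds with $P_*$ in place of $P_w$. Hence
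$$\mathbb E_*(f-\mathbb E_wf)^2\le(1+4\gamma)\operatorname{Var}_*f+4\gamma\operatorname{Var}_wf.$$
Finally, $\operatorname{Var}_*f\le(1+\epsilon)\operatorname{Var}f$ by (1). ∎

Item 2 gives $\Sigma_w\succeq I/(2K_0)$. Applying item 2 also to the partial derivatives of $f\in\mathcal V_d$, we obtain
$$\mathbb E_w\langle\nabla f,\Sigma_w\nabla f\rangle\ge\frac{\mathbb E|\nabla f|^2}{4K_0}\ge\frac{\operatorname{Var}f}{4K_0}.\tag{10}$$

*Proof of Theorem 5.1.* The initial weights are admissible. Suppose that $w$ is admissible and $f$ triggers an update. By (10), $\operatorname{Var}_wf>16\operatorname{Var}f$. By Lemma 5.4(3),
$$\sum_{i\in G}w_i\tau_i\le N\big(\tfrac18+4\gamma\big)\operatorname{Var}_wf\le\tfrac12\sum_iw_i\tau_i .$$
So the update removes at least as much weight outside $G$ as inside it, and the new weights are admissible. Each update sets a weight to zero, so there are at most $N$ updates. Lemma 5.4(2) gives the lower bound of the theorem.

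At termination,
$$\operatorname{Var}_wf\le\Lambda\,\mathbb E_w\langle\nabla f,\Sigma_w\nabla f\rangle\qquad\text{for all }f\in\mathcal V_d.\tag{11}$$
We first bound $\Sigma_w$. Let $y=\langle v,x-\mathbb E_wx\rangle$. Taking $f=y^2$ in (11) gives $\mathbb E_wy^4\le(1+4\Lambda)(\mathbb E_wy^2)^2$. By (9) and Lemma 5.4(3),
$$\mathbb E_wy^2\le\mathbb E_*y^2+(\gamma\,\mathbb E_wy^4)^{1/2}\le2\operatorname{Var}y+\big(4\gamma+\sqrt{\gamma(1+4\Lambda)}\big)\,\mathbb E_wy^2 .$$
The last coefficient is at most $1/2$, because $\epsilon\le1/K$. Therefore
$$\Sigma_w\preceq4\Sigma\preceq4I.\tag{12}$$

We now prove by induction on $j\le d$ that $\mathbb E_wf^2\le A_j\,\mathbb Ef^2$ on $\mathcal V_j$, starting from $A_0=1$. For $f\in\mathcal V_j$, combine (11), (12), the induction hypothesis and Lemma 5.3:
$$\operatorname{Var}_wf\le4\Lambda\,\mathbb E_w|\nabla f|^2\le4\Lambda A_{j-1}\,\mathbb E|\nabla f|^2\le4\Lambda K_0A_{j-1}\,\mathbb Ef^2 .$$
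By Lemma 5.4(2), $(\mathbb E_wf)^2\le2\,\mathbb Ef^2+4\operatorname{Var}_wf$. So we may take $A_j=2+20\Lambda K_0A_{j-1}$, which gives $A_d\le K$. ∎

*Proof of Theorem 5.2.* By (10), the objective in Step 3 is a positive definite quadratic modulo constants, so $\hat p$ exists. Let
$$\Delta=\hat p-p,\qquad u=\Sigma_w\nabla\Delta,\qquad g=\mathsf Su.$$
Optimality in the direction $\Delta$ says that $\mathbb E_w[\langle\nabla\hat p,u\rangle-\operatorname{div}u]=0$. With (10), this gives
$$\frac{\mathbb E|\nabla\Delta|^2}{4K_0}\le\mathbb E_w\langle\nabla\Delta,u\rangle=-\mathbb E_wg.\tag{13}$$
The polynomial $g$ has degree at most $2k-2$, and $\mathbb Eg=0$ by Lemma 3.3. By (7), (12), Lemma 5.3 and (R1),
$$\mathbb Eg^2\le32\kappa\sum_{j\ge1}\mathbb E|\nabla^j\Delta|^2\le32\kappa K_0\,\mathbb E|\nabla\Delta|^2.\tag{14}$$
Since $g^{t/2}\in\mathcal V_d$, both $\mathbb E_wg^t$ and $\mathbb E_*g^t$ are at most $K\,\mathbb Eg^t$. Moreover $\|g\|_t\le K\|g\|_2$. This is trivial for $t=2$, and otherwise follows by applying Lemma 5.3 to $g,g^2,g^4,\dots,g^{t/4}$. Lemma 5.4(1) and (1) now give
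$$|\mathbb E_wg|\le|\mathbb E_*g|+K\epsilon^{1-1/t}\|g\|_2\le K\epsilon^{1-1/t}\|g\|_2 .$$
Combining this with (13) and (14) yields $\mathbb E|\nabla\Delta|^2\le K\epsilon^{2-2/t}$. The theorem follows from (R1) and $\Sigma\preceq I$. ∎

## 6 Learning in Total Variation Distance

A small error in the energy does not by itself give a small total variation error, and $e^{-\hat p}$ may not even be integrable. We therefore keep all estimates convex.

Let $\mathcal C$ be the cone of *SoS-convex* polynomials in $\mathcal V_k$: those $q$ for which $\langle y,\nabla^2q(x)\,y\rangle$ is a sum of squares in $(x,y)$. This cone is closed, and projecting onto it is a semidefinite program. It contains every sum of convex experts, because a nonnegative univariate polynomial is a sum of squares. Theorem 1.4 thus follows from Corollary 4.2 and the next result.

**Theorem 6.1.** *Let $p\in\mathcal C$ and let $P\propto e^{-p}$ be $(\kappa,4k-4)$-regular. Suppose that $\epsilon\le1/K$ and $N\ge Kn^{8k}/\epsilon^2$. With probability at least $9/10$, Algorithm 2 runs in $\mathrm{poly}(N)$ time and outputs $q\in\mathcal C$ such that $Q\propto e^{-q}$ satisfies*
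$$d_{\rm TV}(P,Q)\le C\epsilon\log^k(1/\epsilon).$$
*The constant $C$ does not depend on $\kappa$.*

> **Algorithm 2 (Robust density estimation).**
>
> **Input:** corrupted samples $x_1,\dots,x_N$ and $\epsilon$.
>
> **Operation:**
>
> 1. Run Algorithm 1 with $t=2$. Let $q\in\mathcal C$ minimize $\operatorname{Var}_w(q-\hat p)$.
> 2. Repeat $\lceil\log_2(1/\epsilon)\rceil$ times:
>    * (a) Draw $\mathrm{poly}(n^k/\epsilon)$ samples from $Q\propto e^{-q}$. Choose a vector $T$ of polynomials such that $(1,T)$ is an orthonormal basis of $\mathcal V_k$ under their empirical distribution.
>    * (b) Apply Fact 3.5 to $T(x_1),\dots,T(x_N)$ to obtain $\hat\mu$.
>    * (c) Replace $q$ by a member of $\mathcal C$ nearest to $q-\langle\hat\mu,T\rangle$, in the seminorm that gives $\theta_0+\langle\theta,T\rangle$ the value $|\theta|$.
>
> **Output:** $q$.

### 6.1 Analysis

**Lemma 6.2 (Nearby convex energies).** *Let $p,q\in\mathcal V_k$ be convex and let $P\propto e^{-p}$. Put $\Delta=q-p$, and suppose that $\operatorname{sd}\Delta\le\delta\le c$. Then $Q\propto e^{-q}$ is well defined and $d_{\rm TV}(P,Q)\le\delta$. Moreover, every $f\in\mathcal V_k$ satisfies*
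$$|\operatorname{Var}_Qf-\operatorname{Var}f|\le C\delta\operatorname{Var}f,\qquad\big|\mathbb Ef-\mathbb E_Qf-\operatorname{Cov}_Q(f,\Delta)\big|\le C\delta^2\operatorname{sd}f .$$

*Proof.* Since $e^{-p}$ is integrable and log-concave, the polynomial $p$ tends to $+\infty$ at both ends of every line. It therefore grows superlinearly on every ray. The convex function $q$ has an affine lower bound. So for $s\in[0,1)$ the convex function $p+s\Delta=(1-s)p+sq$ is coercive, and $P_s\propto e^{-p-s\Delta}$ is a log-concave distribution.

Use a subscript $s$ for moments under $P_s$, and a bar for centering under $P_s$. Differentiating under the integral gives
$$\tfrac{d}{ds}\mathbb E_sf=-\operatorname{Cov}_s(f,\Delta),\qquad\tfrac{d^2}{ds^2}\mathbb E_sf=\mathbb E_s[\bar f\bar\Delta^2],\qquad\tfrac{d}{ds}\operatorname{Var}_sf=-\mathbb E_s[\bar f^2\bar\Delta].$$
Let $\sigma_s=\operatorname{sd}_s\Delta$. By Hölder's inequality and Fact 3.1, the last two derivatives are bounded in absolute value by $C\sigma_s^2\operatorname{sd}_sf$ and $C\sigma_s\operatorname{Var}_sf$. Taking $f=\Delta$ gives $|(\sigma_s^2)'|\le C\sigma_s^3$. Hence $\sigma_s\le2\delta$ on $[0,1)$ when $c$ is small.

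The function $\log\int e^{-p-s\Delta}$ has second derivative $\sigma_s^2$, so it is bounded on $[0,1)$. By Fatou's lemma $e^{-q}$ is integrable, and the formulas above extend to $s=1$.

Grönwall's inequality now gives the variance bound, uniformly in $s$. Taylor's formula at $s=1$ gives the bound on the mean. Finally, $|\frac d{ds}P_s(A)|\le\sigma_s/2\le\delta$ for every event $A$. ∎

**Lemma 6.3 (Tails of the sample).** *Outside an event of probability at most $0.01$, the following holds whenever (1) holds on $\mathcal V_k$. For every $f\in\mathcal V_k$ with $\mathbb Ef^2\le2$, and every set $B$ of at most $C_0\epsilon N$ indices,*
$$\frac1N\sum_{i\in B}f(x_i^*)^2\le C\epsilon\log^{2k}(1/\epsilon).$$

*Proof.* By Fact 3.1 with $r=2\log(1/\epsilon)$ and Markov's inequality, there is a $\tau=C\log^{2k}(1/\epsilon)$ with $P(f^2>\tau)\le\epsilon^2$. Hence $\mathbb E(f^2-\tau)_+\le\epsilon\|f\|_4^2\le C\epsilon$.

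The sets $\{f^2>s\}$ have VC dimension at most $Cn^k$. So with probability at least $0.99$, all their empirical probabilities are accurate to within $\epsilon$. Integrating over $s\in[0,\tau]$ shows that $\mathbb E_*\min(f^2,\tau)$ is within $\epsilon\tau$ of $\mathbb E\min(f^2,\tau)$. With (1), this gives $\mathbb E_*(f^2-\tau)_+\le C\epsilon\tau$. The sum in the statement is at most $C_0\epsilon\tau+\mathbb E_*(f^2-\tau)_+$. ∎

**Lemma 6.4 (One round).** *Assume (1) and the conclusion of Lemma 6.3. Suppose that $q\in\mathcal C$ and $\operatorname{sd}(q-p)\le\delta$, where $\epsilon\le\delta\le c$. With probability at least $1-\epsilon$, one round of Step 2 returns $q'\in\mathcal C$ with*
$$\operatorname{sd}(q'-p)\le C\big(\delta^2+\sqrt{\epsilon\delta}+\epsilon\log^k(1/\epsilon)\big).$$

*Proof.* Choose coordinates in which $P_w$ is centered with identity covariance. By Theorem 5.1, Lemma 5.4(2) and Lemma 6.2, $Q$ satisfies the hypothesis of Fact 3.6 with $R=K$. So Step 2(a) runs in polynomial time.

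Apply Fact 3.1 and Lemma 3.4 to $Q$. With probability at least $1-\epsilon/2$,
$$|\mathbb E_QT|\le2\epsilon,\qquad\|\operatorname{Cov}_QT-I\|_{\rm op}\le4\epsilon.\tag{15}$$
Lemma 6.2 then gives $\|\operatorname{Cov}_PT-I\|_{\rm op}\le C\delta$. In particular, the seminorm in Step 2(c) is within a factor $\sqrt2$ of $\operatorname{sd}$.

Let $\mu=\mathbb ET$, and let $f=\langle v,T-\mu\rangle$ for a unit vector $v$. Then $\mathbb Ef=0$ and $|\mathbb Ef^2-1|\le C\delta$. Remove any $C_0\epsilon N$ or fewer points from the uncorrupted sample. By (1), Lemma 6.3 and Cauchy–Schwarz, on the remaining points

* the average of $f$ is at most $C\epsilon\log^k(1/\epsilon)$ in absolute value, and
* the average of $f^2$ is within $C(\delta+\epsilon\log^{2k}(1/\epsilon))$ of $1$.

So Fact 3.5 applies and gives
$$|\hat\mu-\mu|\le C\big(\sqrt{\epsilon\delta}+\epsilon\log^k(1/\epsilon)\big).\tag{16}$$

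Write $q-p=\theta_0+\langle\theta,T\rangle$, so that $|\theta|\le2\delta$. By Lemma 6.2,
$$|\mu-\mathbb E_QT-(\operatorname{Cov}_QT)\,\theta|\le C\delta^2.$$
With (15), this gives $|\mu-\theta|\le C(\delta^2+\epsilon)$.

The polynomial $p\in\mathcal C$ lies at distance $|\theta-\hat\mu|$ from $q-\langle\hat\mu,T\rangle$. The nearest point $q'$ is therefore within $2|\theta-\hat\mu|$ of $p$. The claim follows from (16). ∎

*Proof of Theorem 6.1.* Condition on the events of Theorem 5.1 and Lemma 6.3, with $d=2k-2$. By Theorem 5.1, $\frac12\operatorname{Var}f\le\operatorname{Var}_wf\le K\operatorname{Var}f$ on $\mathcal V_k$. Since $p\in\mathcal C$, Theorem 5.2 and the triangle inequality show that Step 1 returns $q$ with $\operatorname{sd}(q-p)\le K\sqrt\epsilon$.

Fix a small constant $\delta_0$ depending only on $k$. For $\delta\le\delta_0$, the bound in Lemma 6.4 is at most $\delta/2+C_1\epsilon\log^k(1/\epsilon)$, where $C_1\ge1$ depends only on $k$. The hypothesis on $\epsilon$ ensures that the initial error is at most $\delta_0$ and that $C_1\epsilon\log^k(1/\epsilon)\le\delta_0/2$.

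The sequence $\delta_{i+1}=\delta_i/2+C_1\epsilon\log^k(1/\epsilon)$ therefore stays in $[\epsilon,\delta_0]$ and bounds the error after each round. After $\lceil\log_2(1/\epsilon)\rceil$ rounds,
$$\operatorname{sd}(q-p)\le C\epsilon\log^k(1/\epsilon).$$
Lemma 6.2 gives the same bound in total variation. The failure probability is at most $0.02+\epsilon\lceil\log_2(1/\epsilon)\rceil\le0.1$. ∎

## A Regularity of Non-Convex Energies

Suppose that $\operatorname{Var}f\le\rho\,\mathbb E|\nabla f|^2$ for all polynomials $f$. In the coordinates $y=x/\sqrt\rho$, condition (R1) holds and the Hessian is multiplied by $\rho$. Call the new Hessian $H$. Inequality (8) used only (R1), so it is available here. Let $u$ be a polynomial vector field of degree less than $\ell$.

If $\mathbb E\|\nabla^2p\|_{\rm op}^2\le L^2$, then Cauchy–Schwarz and (8) give
$$\mathbb E\langle u,Hu\rangle\le\rho L\,\|u\|_4^2\le4^\ell\rho L\sum_{j\ge0}\mathbb E|\nabla^ju|^2 .$$

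For the double-well energy, $H=\rho A+12\beta\rho^2\operatorname{diag}(y_i^2)$. By symmetry $\mathbb Ey_i=0$, so (R1) and (8) give $\|y_i\|_4^2\le5$. Hence
$$\mathbb E\,y_i^2u_i^2\le5\,\|u_i\|_4^2\le5\cdot4^\ell\sum_{j\ge0}\mathbb E|\nabla^ju_i|^2.$$
Summing over $i$ proves (R2) with $\kappa=1+\rho\|A\|_{\rm op}+60\cdot4^\ell\beta\rho^2$. ∎
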